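# Computing a Multivariate Stable Density in Polynomial Time when its Spectral Density is Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $\alpha\in(0,2)$, we give a randomized algorithm which evaluates a $D$-dimensional $\alpha$-stable density at any point $x$, to relative error $\epsilon$, provided that the spectral density lies between two fixed positive constants. Its cost, in real operations and evaluations of the spectral density, is polynomial in $D$, $\|x\|$ and $1/\epsilon$. For atomic spectral measures, approximation even within a factor exponential in $D$ is NP-hard.

**Keywords:** *Multivariate Stable Distribution; Spectral Measure; Likelihood; Curse of Dimensionality; Importance Sampling; Young's Inequality; NP-hardness.*

# Introduction

**Stable distributions** are the limit laws of normalized sums of independent, identically distributed random vectors. The density of a Gaussian law on $\mathbb R^D$ can be evaluated by linear algebra. When the **stability exponent** $\alpha$ is less than 2, the covariance matrix is replaced by a **spectral measure** $\Gamma$ on the sphere $\mathbb S^{D-1}$, and only the characteristic function is explicit. For a law centred at the origin it equals $e^{\Phi}$, where

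$$\Phi(\xi)=-\int_{\mathbb S^{D-1}}|\langle\xi,s\rangle|^\alpha\Big(1-\mathbf i\,\mathrm{sign}\langle\xi,s\rangle\tan\frac{\pi\alpha}{2}\Big)\,d\Gamma(s).$$

If $\alpha=1$, the tangent is replaced by $-\frac2\pi\log|\langle\xi,s\rangle|$. The measure $\Gamma$ governs the directions of the jumps which make up the random vector.

**Theorem 1** *There are explicit constants $c_\alpha>0$ and $c'_\alpha$ such that*

$$\Phi(\xi)=c_\alpha\iint\big(e^{\mathbf i r\langle\xi,s\rangle}-1-\mathbf i r\langle\xi,s\rangle\mathbf 1_{r\le1}\big)\frac{dr}{r^{1+\alpha}}\,d\Gamma(s)+\mathbf i c'_\alpha\int\langle\xi,s\rangle\,d\Gamma(s).$$

**Proof:** See [20, §14]. □

Let $\mathfrak L$ be the uniform probability measure on the sphere. If $\Gamma=\gamma\mathfrak L$, we call $\gamma$ the **spectral density**. Pivato and Seco [18] recover $\gamma$ from $\Phi$ using spherical harmonics, and study the convergence of the resulting probability densities. They argue that a continuous representation of $\Gamma$ is better than an atomic one, both computationally and for tail behaviour. However, their operation count is still exponential in $D$.

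A further problem remains once $\Gamma$ is known: to use the model in a likelihood, one must evaluate its density $F$. Quadrature of the Fourier integral has exponential cost. Direct Monte Carlo integration controls only the additive error, whereas $F(x)$ may be exponentially smaller than $\max F$.

We show that this cost can be avoided, and that the form of $\Gamma$ matters greatly. An **operation** means one of the following: an arithmetic operation or comparison of reals; an evaluation of an elementary function, the gamma function or its derivative; a uniform or normal draw; or an evaluation of $\gamma$.

**Theorem 2** *Fix $\alpha\in(0,2)$.*

1. *Let $D\ge2$ and $\kappa\geq 1$, and suppose $\Gamma=\gamma\mathfrak L$, where $\gamma$ is Borel and $\kappa^{-1}\le\gamma\le\kappa$. There is a randomized algorithm which, given $x\in\mathbb R^D$ and $\epsilon\in(0,1)$, returns $\widehat F$ with*
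$$\mathbb P\big(|\widehat F-F(x)|\le\epsilon F(x)\big)\ge 3/4,$$
*using at most $K\,(D+\|x\|+1/\epsilon)^{C}$ operations. Here $C$ depends only on $\alpha$, and $K$ only on $\alpha$ and $\kappa$. The same holds for the marginal density of any set of coordinates, and hence for conditional densities.*

2. *For every fixed $B>1$, it is NP-hard to approximate $F(x)$ within a factor $B^D$ when $\Gamma$ is symmetric with at most $4D$ atoms. This remains true when the coordinates of $x$ are bounded by a suitable constant depending only on $\alpha$ and $B$.*

**Proof:** Part (1) is Theorem 10, and part (2) is Theorem 11. □

Three features of this result deserve mention:

1. Part (1) needs neither symmetry nor smoothness of $\gamma$, and the degree of the polynomial is independent of $\kappa$.
2. The error is relative, as a likelihood requires. With probability $1-\delta$, an observation has norm polynomial in $D$, $\kappa$ and $1/\delta$, so the dependence on $\|x\|$ is harmless for data drawn from the model.
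3. Positivity and smoothness cannot replace the bounds on $\gamma$. Hardness persists for sums of sub-Gaussian vectors, whose spectral densities are positive and real analytic (Corollary 12).

**Organization of this Paper:** Earlier methods are reviewed in §1. In §2, we reduce $F$ to a mixture of convolutions of perturbed Gaussians. In §3, we bound each convolution from both sides, with constants independent of dimension. In §4, we prove a variance estimate for the mixing distribution. These are combined in §5 to give the algorithm. Hardness is proved in §6.

## 1 Summary of Previous Work

Byczkowski, Nolan and Rajput [7] approximate a stable density by one with an atomic spectral measure. Abdul-Hamid and Nolan [1] express the density as an integral over $\mathbb S^{D-1}$. Chi [8] derives series for it by spherical harmonic analysis. None of these representations comes with a cost bound polynomial in $D$.

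For **sub-Gaussian** laws, where $\Phi(\xi)=-\langle\xi,\Omega\xi\rangle^{\alpha/2}$, the density reduces to a one-dimensional integral; see Nolan [15]. Press [19] studies sums of such vectors. Bickson and Guestrin [4] treat linear models with independent stable sources through their characteristic functions.

Statistical work has often bypassed the density. Peters, Sisson and Fan [17] use likelihood-free inference, and Unnikrishnan [21] uses a LePage series with a von Mises–Fisher spectral measure. Analytic estimates, such as those of Watanabe [22], describe the tails of $F$ in fixed dimension. We know of no earlier relative-error algorithm, polynomial in $D$, for the class in Theorem 2(1).

Several of our tools are borrowed. The upper bound in Proposition 6 is a form of the sharp Young inequality of Beckner [2] and Brascamp and Lieb [6]. Its stochastic proof, and the use of optimal drifts, follow ideas of Boué and Dupuis [5] and Lehec [13]. The choice of tilt is the saddlepoint idea of Daniels [9], and the recursion in §5 is Panjer's [16]. Section 6 is in the spirit of the hardness of sparse approximation [14].

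The main new step is Theorem 9. It shows that a suitably tilted Young bound, averaged over the jump sizes, is accurate within a factor independent of $D$.

## 2 Gaussian Marks and a Lattice Approximation

Throughout §§2–5, assume the hypotheses of Theorem 2(1). Put

$$\beta=\alpha/2,\qquad H=2\kappa^2,\qquad N=D+\kappa+\|x\|+1/\epsilon .$$

Constants $C$ depend only on $\alpha$, and constants $K$ only on $\alpha$ and $\kappa$. Both may change from line to line. A quantity is **polynomially bounded** if its size is at most $N^C$. Let $G$ be a standard Gaussian vector, and let $\varphi_v$ be the density of $\sqrt v\,G$.

Define $\rho(dv)=v^{-1-\beta}dv$ on $(0,\infty)$, and

$$h_0(g)=2\kappa\,\gamma(g/\|g\|)-1\in[1,H],\qquad \bar h=\mathbb E\,h_0(G),\qquad m=\mathbb E[G\,h_0(G)].$$

Take two independent Poisson processes, both independent of $G$:

- **Plain jumps** $v$, with intensity $\rho$. Let $W$ be their sum.
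- **Shaped jumps** $(v,g)$, with intensity $\rho(dv)\,h_0(g)\varphi_1(g)\,dg$. Let $Y$ be the sum of the vectors $\sqrt v\,g$, compensated on $\{v\le1\}$.

**Lemma 3** *Let $X$ have density $F$. There are explicit scalars $\sigma>0$ and $b_1$, with $\sigma$, $1/\sigma$ and $b_1$ polynomially bounded, such that $\sigma X$ has the law of $\sqrt W\,G+Y+b_1m$.*

**Proof:** The substitution $r=\sqrt v\|g\|$ turns $\rho(dv)$ into $2\|g\|^\alpha r^{-1-\alpha}dr$. So $\sqrt WG+Y$ has Lévy measure $4\kappa\,\mathbb E\|G\|^\alpha\,r^{-1-\alpha}dr\,d\Gamma$. By Theorem 1, this is the Lévy measure of $\sigma X$ when $\sigma^\alpha=4\kappa\,\mathbb E\|G\|^\alpha/c_\alpha$.

Now $\int s\,d\Gamma=m/(2\kappa\,\mathbb E\|G\|)$. Comparing the two compensators gives

$$b_1=\frac{1}{2\kappa\,\mathbb E\|G\|}\Big(\sigma c'_\alpha+4\kappa\,\mathbb E\Big[\|G\|^\alpha\int_\sigma^{\|G\|}r^{-\alpha}dr\Big]\Big).\qquad\square$$

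After rescaling, we may therefore assume that

$$F(x)=\mathbb E\,\varphi_W(x-b_1m-Y).\tag{1}$$

From now on we use only two facts about $h_0$: it takes values in $[1,H]$, and for each $g$ we can sample a variable in $[1,H]$ with mean $h_0(g)$. A marginal of $X$ also has the form (1), with $h_0$ averaged over the omitted Gaussian coordinates. Thus everything below applies to marginals too.

Fix a small $\tau>0$. Round each $v$ down to $v'=j\tau$, with $j$ an integer. Replace each mark $g$ by $\tilde g=\sqrt{1-\tau}\,g+\sqrt\tau\,g'$, where $g'$ is a fresh standard Gaussian. This replaces $h_0$ by the smooth function

$$h(z)=\mathbb E\,h_0(\sqrt{1-\tau}\,z+\sqrt\tau\,G)\in[1,H].$$

Define

$$\widetilde W=\tau+\sum_{\rm plain}v',\qquad \widetilde Y=\sum_{\rm shaped}\sqrt{v'}\,\tilde g,\qquad T=\sum_{\rm all\ jumps}j.$$

Given $L\geq 1$, let $\mathcal I$ be the set of integers in $[(1+H)\tau^{-\beta},\,L\tau^{-2}]$, and put

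$$\widetilde F(z)=\mathbb E\big[\varphi_{\widetilde W}(z-\widetilde Y)\,;\,T\in\mathcal I\big],\qquad b=b_1+\int_0^L\Big(\sqrt v\,\mathbf 1_{v>1}-\sqrt{(1-\tau)v'}\Big)\rho(dv).$$

**Lemma 4** *There are polynomially bounded integers $L$ and $1/\tau$ such that $|\widetilde F(\tilde x)-F(x)|\le\epsilon F(x)$ whenever $\|\tilde x-(x-bm)\|\le\tau$.*

**Proof:**

**Claim 1:** $F(x)\ge N^{-CD}$.

**Proof:** The part of $Y$ with $v\le1$ has second moment at most $CHD$. The remaining part has polynomially bounded $\beta$th moment, by subadditivity of $t^\beta$. Hence $\|x-b_1m-Y\|\le R$ with probability at least $1/2$, for some polynomially bounded $R\ge1$. Independently, the positive stable variable $W$ lies in $[R^2,2R^2]$ with probability at least $R^{-\alpha}/C$. Apply (1). □ [Claim 1]

By the Mecke formula [12, Theorem 4.1], configurations containing a jump with $v\ge L$ contribute at most

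$$(1+H)\,\rho[L,\infty)\,(2\pi L)^{-D/2}$$

to either $F$ or $\widetilde F$. For a shaped jump, this is seen by integrating out its mark and using $h_0,h\le H$. By Claim 1, we can fix a polynomially bounded $L$ making this contribution at most $\epsilon F(x)/10$.

When there is no such jump,

$$Y+b_1m=\widetilde Y+bm+Y'',\qquad W=\widetilde W-\tau+W''.$$

Here $Y''$ is the fully compensated sum of $\sqrt v\,g-\sqrt{v'}\tilde g$ over the shaped jumps with $v<L$. Likewise, $W''$ is the sum of $v-v'$ over the plain jumps with $v<L$.

Put $c=(1-\beta)/4$ and $\eta=\tau^{c/4}$. Let $\mathcal B$ be the event that at least one of the following occurs:

- $\|Y''\|>\sqrt{DL}\,\tau^c$, or $W''>\tau^c$;
- $W<\eta$;
- more than $1/\tau$ jumps have $v\ge\tau$.

**Claim 2:** *For some $c'=c'(\alpha)>0$, we have $\mathbb P(\mathcal B)\le\exp(-\tau^{-c'})$ whenever $\tau\le N^{-C}$.*

**Proof:** The $k$th coordinate of $\sqrt v\,g-\sqrt{v'}\tilde g$ has modulus at most $2\sqrt{L\min(v,\tau)}\,(|g_k|+|g'_k|)$. Also $v-v'\le\min(v,\tau)$, and $\int\min(v,\tau)\,\rho(dv)=C\tau^{4c}$. The exponential formula for Poisson sums therefore gives

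$$\log\mathbb E\exp\big(\pm\tau^{-2c}L^{-1/2}Y''_k\big)\le CH,\qquad \log\mathbb E\exp(\tau^{-4c}W'')\le C.$$

Markov's inequality now handles the first item. For the second, considering the plain jumps in $[t,\infty)$ gives

$$\mathbb P(W<t)\le\exp(-t^{-\beta}/\beta).\tag{2}$$

For the third, the number of jumps is Poisson with mean at most $CH\tau^{-\beta}$. □ [Claim 2]

By (2), $\mathbb E\,W^{-D}\le N^{CD}$. So $\mathcal B$ contributes at most $N^{CD}\mathbb P(\mathcal B)^{1/2}$ to $F$, by Cauchy–Schwarz. It contributes at most $\tau^{-D/2}\mathbb P(\mathcal B)$ to $\widetilde F$.

Consider the remaining configurations. Write $z=x-b_1m-Y$ and $\tilde z=\tilde x-\widetilde Y$. For $\tau\le N^{-C}$ we have $T\in\mathcal I$ and

$$\|z-\tilde z\|,\ |W-\widetilde W|\ \le\ \delta:=2\sqrt{DL}\,\tau^c\ \le\ \eta/2 .$$

If $\|z\|^2\le W/\eta$, the logarithms of $\varphi_W(z)$ and $\varphi_{\widetilde W}(\tilde z)$ differ by at most $CD\delta/\eta^2$. Otherwise, both densities are at most $\eta^{-D/2}e^{-1/(16\eta)}$.

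Since $\delta/\eta^2=2\sqrt{DL}\,\tau^{c/2}$, Claim 1 shows that all these errors are small enough when $1/\tau$ is a sufficiently large power of $\lceil N\rceil$. □

Fix $L$, $\tau$ and $\tilde x$ as in Lemma 4. A **pattern** $\omega$ is a finite multiset of pairs (size $j\ge1$, type plain or shaped). Let $|\omega|$ be the sum of its sizes. Put $\rho_j=\rho[j\tau,(j+1)\tau)$, and let $\nu(\omega)=\prod\rho_j^{k}/k!$. The product runs over the distinct pairs in $\omega$, and $k$ is the multiplicity of the pair.

Suppose $|\omega|=n$, and its shaped jumps have sizes $j_1,\dots,j_k$. Set

$$a_i=\frac{j_i}{n+1},\qquad y=\frac{\tilde x}{\sqrt{(n+1)\tau}},\qquad Q_{il}=\delta_{il}-\sqrt{a_ia_l}.$$

Since $\sum a_i<1$, we have $0<Q\le I$. Let $B=(B_1,\dots,B_k)$ be Brownian motion in $(\mathbb R^D)^k$ with covariance $Q\otimes I$, and define

$$Z(\omega)=\mathbb E\prod_{i=1}^k h\big(\sqrt{a_i}\,y+B_i(1)\big).$$

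If $G_0,\dots,G_k$ are independent standard Gaussians, the vectors $\sqrt{a_i}\,y+B_i(1)$ have the joint law of $G_1,\dots,G_k$ given that

$$\sqrt{1-\textstyle\sum a_i}\;G_0+\sum\sqrt{a_i}\,G_i=y.$$

The pattern $\omega$ has probability $e^{-(1+\bar h)\tau^{-\beta}/\beta}\nu(\omega)\bar h^k$, and its marks have density $h\varphi_1/\bar h$. Therefore

$$\widetilde F(\tilde x)=e^{-(1+\bar h)\tau^{-\beta}/\beta}\sum_{n\in\mathcal I}\varphi_{(n+1)\tau}(\tilde x)\,\mathcal Z_n,\qquad \mathcal Z_n=\sum_{|\omega|=n}\nu(\omega)Z(\omega).\tag{3}$$

The sum over $n$ has polynomially many terms, all positive. It suffices to approximate each $\mathcal Z_n$ with small relative error.

## 3 Convolutions of Perturbed Gaussians

For $0<a\le1/2$ and $0\le t\le1$, define

$$J_a(t,z)=(1-a)\log\mathbb E\Big[h\big(z+\sqrt{(1-a)(1-t)}\,G\big)^{1/(1-a)}\Big].$$

For $a>1/2$, let $J_a\equiv\log H$. In both cases $0\le J_a\le\log H$ and $J_a(1,\cdot)\ge\log h$, with equality in the latter when $a\le1/2$. The heat equation gives

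$$\partial_tJ_a+\tfrac{1-a}{2}\Delta J_a+\tfrac12\|\nabla J_a\|^2=0.\tag{4}$$

Gaussian integration by parts, together with $\|\mathbb E[f(G)G]\|\le\sup|f|$, gives

$$\|\nabla J_a(0,z)\|\le H^2.\tag{5}$$

**Lemma 5** *Uniformly in $a$, the function $\nabla J_a$ and its Lipschitz constant in $(t,z)$ are polynomially bounded. Each of $\bar h$, $m$, $h(z)$, $J_a(t,z)$ and $\nabla J_a(t,z)$ can be computed within $\delta\in(0,1)$, with failure probability at most $\delta$, in $(N/\delta)^C$ operations.*

**Proof:** Differentiating the Gaussian kernel shows that the derivatives of $h$ of order at most three are polynomially bounded. The same follows for the spatial derivatives of $J_a$, since $h\ge1$ and $p=1/(1-a)\le2$ in the nonconstant case. Equation (4) then bounds $\partial_t\nabla J_a$.

The quantities $\bar h$, $m$, $h(z)$ and

$$\nabla h(z)=\sqrt{(1-\tau)/\tau}\;\mathbb E\big[G\,h_0(\sqrt{1-\tau}\,z+\sqrt\tau\,G)\big]$$

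are means of variables with polynomially bounded variance, so sample averages suffice. Finally, $J_a=(1-a)\log\mathbb E[h^p]$ and $\nabla J_a=\mathbb E[h^{p-1}\nabla h]/\mathbb E[h^p]$, where $\mathbb E[h^p]\ge1$. A second layer of averages computes these. □

For $\lambda\in\mathbb R^D$, define the **tilted Young bound**

$$U(\omega,\lambda)=\exp\Big(\tfrac12\|\lambda-y\|^2+\sum_{i=1}^kJ_{a_i}(0,\sqrt{a_i}\,\lambda)\Big).$$

Define the **slack** of $\omega$ to be $a_0=1-\sum_{i:\,a_i\le1/2}a_i>0$.

**Proposition 6** *For every pattern $\omega$ and every $\lambda$,*

$$\frac1H\exp\Big(-\frac{\|\nabla_\lambda\log U(\omega,\lambda)\|^2+6\log H}{2a_0}\Big)\ \le\ \frac{Z(\omega)}{U(\omega,\lambda)}\ \le\ 1.$$

**Proof:** Write $\ell=\lambda-y$ and $U=U(\omega,\lambda)$.

**Proof of the Upper Bound:** For $\mathbf z\in(\mathbb R^D)^k$, let

$$\Psi(t,\mathbf z)=\tfrac{1-t}{2}\|\ell\|^2+\sum_iJ_{a_i}\big(t,\ \sqrt{a_i}\,(y+(1-t)\ell)+z_i\big).$$

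Then $\Psi(0,0)=\log U$. With $S=\sum\sqrt{a_i}\,\nabla_{z_i}\Psi$, equation (4) yields

$$\partial_t\Psi+\tfrac12\mathrm{tr}(Q\nabla^2\Psi)+\tfrac12\langle\nabla\Psi,Q\nabla\Psi\rangle=-\tfrac12\|\ell\|^2-\langle\ell,S\rangle-\tfrac12\|S\|^2\le0 .$$

For a bounded adapted process $u$, let

$$\mathcal E(u)=\exp\Big(\int_0^1\langle u,dB\rangle-\frac12\int_0^1\langle u,Qu\rangle\,dt\Big),$$

which has mean one. Take $u^*(t)=\nabla\Psi(t,B(t))$. Itô's formula gives, almost surely,

$$\prod_ih\big(\sqrt{a_i}\,y+B_i(1)\big)\le e^{\Psi(1,B(1))}\le U\,\mathcal E(u^*).\tag{6}$$

Now take expectations.

**Proof of the Lower Bound:** At most one index has $a_i>1/2$. Deleting it does not increase $Z$, divides $U$ by $H$, and leaves $a_0$ and $\nabla_\lambda\log U$ unchanged. So assume that all $a_i\le1/2$. Then $(Q^{-1})_{il}=\delta_{il}+\sqrt{a_ia_l}/a_0$.

Let $\Xi_i$ be the strong solution of

$$d\Xi_i=u_i\,dt+dB_i,\qquad u_i(t)=\nabla J_{a_i}(t,\Xi_i(t)),\qquad \Xi_i(0)=\sqrt{a_i}\,\lambda.$$

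Thus $u_i$ is a functional of $B_i$ alone. By (4) and Itô's formula, $u_i$ is a martingale, and

$$\mathbb E\log h(\Xi_i(1))-J_{a_i}(0,\sqrt{a_i}\,\lambda)=\tfrac12\,\mathbb E\!\int_0^1\|u_i\|^2dt\ \le\ \log H.\tag{7}$$

Put $S_t=\sum\sqrt{a_i}\,u_i(t)$. The martingale property gives $\ell+\mathbb ES_t=\nabla_\lambda\log U$.

**Claim 1:** $\int_0^1\mathbb E\|S_t-\mathbb ES_t\|^2\,dt\le6\log H$.

**Proof:** For $i\ne l$, the correlation $r_{il}$ between $B_i$ and $B_l$ satisfies $|r_{il}|\le2\sqrt{a_ia_l}$. Conditional expectation from one of these Brownian motions to the other multiplies the $d$th Wiener chaos by $r_{il}^d$ (see [11, Ch. 4]). Let $s_i^2=\mathbb E\|u_i(t)\|^2$. It follows that

$$\big|\mathbb E\langle u_i-\mathbb Eu_i,\ u_l-\mathbb Eu_l\rangle\big|\le2\sqrt{a_ia_l}\,s_is_l .$$

Hence $\mathbb E\|S_t-\mathbb ES_t\|^2\le\sum a_is_i^2+2(\sum a_is_i)^2\le3\sum a_is_i^2$. Integrate and use (7). □ [Claim 1]

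Give $B_i$ the drift $d_i=\sqrt{a_i}\,\ell+u_i$. Then $\sqrt{a_i}\,y+B_i(1)+\int_0^1d_i\,dt=\Xi_i(1)$. The variational formula of [5] (we need only the direction given by Girsanov's theorem and Jensen's inequality) says that

$$\log Z\ge\mathbb E\Big[\sum_i\log h(\Xi_i(1))-\frac12\int_0^1\langle d,Q^{-1}d\rangle\,dt\Big].$$

Since $\sum\sqrt{a_i}\,d_i=\ell+S_t-a_0\ell$, expanding the quadratic form gives

$$\langle d,Q^{-1}d\rangle=\sum_i\|u_i\|^2-\|\ell\|^2+\frac{\|\ell+S_t\|^2}{a_0}.$$

Together with (7), this yields

$$\log Z\ge\log U-\frac1{2a_0}\int_0^1\mathbb E\|\ell+S_t\|^2\,dt.$$

Claim 1 finishes the proof. □

Because (6) holds pathwise, it also provides an estimator.

**Proposition 7** *Let $|\omega|\in\mathcal I$, $\lambda\in\mathbb R^D$ and $\delta\in(0,1)$. In $(N/\delta)^C$ operations we can generate a random variable in $[0,2]$ whose mean is within $\delta$ of $Z(\omega)/U(\omega,\lambda)$.*

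**Proof:** Divide $[0,1]$ into steps of length $\Delta$. On each step, let $\hat u$ be the estimate of $u^*$ at its left endpoint supplied by Lemma 5, with parameter $\Delta$. Project this estimate onto a ball of polynomially bounded radius containing the range of $\nabla\Psi$. The auxiliary random numbers are taken independent of $B$.

Let $\widehat{\mathbb P}=\mathcal E(\hat u)\mathbb P$ and $\mathbb P^*=\mathcal E(u^*)\mathbb P$. Under $\widehat{\mathbb P}$, each increment of $B$ is conditionally Gaussian, with mean $\Delta Q\hat u$ and covariance $\Delta Q$. So the increments can be simulated exactly, and $\mathcal E(\hat u)$ can be computed from them. Put

$$R=\frac{\prod_ih(\sqrt{a_i}\,y+B_i(1))}{U\,\mathcal E(\hat u)}.$$

Then $\widehat{\mathbb E}R=Z/U$, and (6) gives $R\le d\mathbb P^*/d\widehat{\mathbb P}$. By Pinsker's inequality and Girsanov's theorem,

$$0\le\frac ZU-\widehat{\mathbb E}\min(R,2)\le d_{\rm TV}(\mathbb P^*,\widehat{\mathbb P})\le\frac12\Big(\widehat{\mathbb E}\int_0^1\|u^*-\hat u\|^2dt\Big)^{1/2}.$$

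Since $k$ is polynomially bounded, Lemma 5 bounds the right side by $N^C\sqrt\Delta$. Choose $\Delta$ to make this at most $\delta/2$.

Finally, evaluate the factors of $\prod h$ and of $U$ by Lemma 5, with parameter $\delta/N^C$. This changes the mean of $\min(R,2)$ by at most $\delta/2$. □

## 4 Conditioned Poisson Sums

Proposition 6 is useful when $\nabla_\lambda\log U(\omega,\lambda)$ is of order one. We need a single $\lambda$ which achieves this for most patterns. This requires a variance bound that survives conditioning on the total size.

**Lemma 8** *Let $A,K_0\ge1$, and let $n\ge K_0A$ be an integer. Consider a Poisson process of jumps with sizes $j\in\{1,\dots,n\}$ and finitely many types. Suppose the total intensity $\mu_j$ of size $j$ satisfies*

$$K_0^{-1}Aj^{-1-\beta}\le\mu_j\le K_0Aj^{-1-\beta}.$$

*Attach to each size and type a vector $z$ with $\|z\|^2\le j/n$. Let $T$ be the sum of the sizes and $M$ the sum of the vectors. Then*

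$$\mathbb E\big[\|M-\mathbb E(M\mid T=n)\|^2\ \big|\ T=n\big]\le K,$$

*where $K$ depends only on $\beta$ and $K_0$.*

**Proof:** In this proof, constants depend only on $\beta$ and $K_0$. Multiplying the intensities of size $j$ by $e^{-sj}$ does not change the law given $T=n$. We work with $\mu_j^s=\mu_je^{-sj}$, for some $s\in[0,1]$ to be chosen. Put

$$f(t)=\mathbb E\big[1+\|M-\mathbb EM\|^2\,;\ T=t\big].$$

It suffices to prove that $f(n)\le K\,\mathbb P(T=n)$.

We have $\mathbb E\|M-\mathbb EM\|^2\le\mathbb ET/n$. The Mecke formula and the bound $\|z\|\le1$ give

$$t\,\mathbb P(T=t)=\sum_jj\mu^s_j\,\mathbb P(T=t-j),\qquad t f(t)\le3\sum_jj\mu^s_j\,f(t-j).\tag{8}$$

**Claim 1:** *Suppose $1\le w\le n$, $sw\le1$ and $\Lambda:=Aw^{-\beta}\ge1$. Then, for every $t$,*

$$f(t)\le\frac{K(1+\mathbb ET/n)}{w\sqrt\Lambda}.$$

**Proof:** Split the process into two independent halves, with sums $(T_1,M_1)$ and $(T_2,M_2)$. For $|\theta|\le\pi$, keeping only the terms with $j\le\min(w,\pi/|\theta|)$ gives

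$$\sum_j\mu^s_j(1-\cos j\theta)\ge K^{-1}\Lambda\min(|w\theta|^2,|w\theta|^\beta).$$

By Fourier inversion, $\max_t\mathbb P(T_1=t)\le K/(w\sqrt\Lambda)$. Now use

$$\|M-\mathbb EM\|^2\le2\|M_1-\mathbb EM_1\|^2+2\|M_2-\mathbb EM_2\|^2.$$

In each term, condition on the half which appears, and apply the preceding bound to the other half. □ [Claim 1]

Let $\Lambda_0$ be a sufficiently large constant.

**Case $An^{-\beta}\ge\Lambda_0$:** At $s=1/n$ we have $\mathbb ET\ge An^{1-\beta}/K>n$. At $s=1$ we have $\mathbb ET\le K_0A\le n$. Choose $s\in[1/n,1]$ with $\mathbb ET=n$, and put $w=1/s$. Then $\Lambda\ge\Lambda_0$.

For $d=1,2,3$, the cumulant $\sum j^d\mu_j^s$ is comparable to $w^d\Lambda$. In particular, $n$ is comparable to $w\Lambda$, and the standard deviation of $T$ to $w\sqrt\Lambda$.

Split $T$ into many independent, identically distributed pieces, and apply the Berry–Esseen theorem [10, §XVI.5]. The distribution function of $T$ is then within $K/\sqrt\Lambda$ of its normal approximation. So we can fix a constant $K_1$, and then $\Lambda_0$, such that

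$$\mathbb P(n-K_1w\le T<n)\ge1/\sqrt\Lambda.$$

For $j\le\min(n,K_1w)$ we have $j\mu_j^s\ge\Lambda/K$. Hence (8) gives

$$\mathbb P(T=n)\ge\frac{\sqrt\Lambda}{Kn}\ge\frac1{Kw\sqrt\Lambda}.$$

Claim 1 finishes this case.

**Case $An^{-\beta}<\Lambda_0$:** Take $s=0$. Then $\mathbb ET\le Kn$, so $\sum_tf(t)\le K$. Claim 1, with $w=\min(n,A^{1/\beta})$, gives $f(t)\le KA^{-1/\beta}$ for all $t$.

Splitting the second sum in (8) at $j=t/2$ gives

$$f(t)\le KAt^{-1-\beta}+KAt^{-\beta}\max_{t/2\le t'\le t}f(t').$$

Let $\Theta=\max_{1\le t\le n}t^{1+\beta}f(t)/A$. For a large constant $K_2$, the last display shows that $t^{1+\beta}f(t)/A\le K+\Theta/2$ when $t\ge K_2A^{1/\beta}$. For smaller $t$, the uniform bound on $f$ shows that $t^{1+\beta}f(t)/A\le K$. Thus $\Theta\le K$, and $f(n)\le KAn^{-1-\beta}$.

On the other hand, (8) gives $\mathbb P(T=n)\ge K^{-1}An^{-1-\beta}\,\mathbb P(T<n)$. Choose a constant $\delta>0$ so small that the jumps of size at most $\delta n$ have expected total at most $n/2$. The probability of having no larger jump is at least $\exp(-KA(\delta n)^{-\beta})\ge1/K$. Markov's inequality now gives $\mathbb P(T<n)\ge1/K$, as required. □

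## 5 The Algorithm

For $n\in\mathcal I$, define

$$\mathcal U_n(\lambda)=\sum_{|\omega|=n}\nu(\omega)U(\omega,\lambda),\qquad \pi_\lambda(\omega)=\frac{\nu(\omega)U(\omega,\lambda)}{\mathcal U_n(\lambda)}.$$

Then $\pi_\lambda$ is the law, given total size $n$, of a Poisson process with intensities

$$\mu_j^{\rm plain}=\rho_j,\qquad \mu_j^{\rm shaped}=\rho_j\exp J_a(0,\sqrt a\,\lambda),\qquad\text{where } a=\frac j{n+1}.\tag{9}$$

**Theorem 9 (Dimension-Free Saddlepoint Estimate)** *If $n\in\mathcal I$ and $\|\nabla\log\mathcal U_n(\lambda)\|\le1$, then*

$$K^{-1}\,\mathcal U_n(\lambda)\le\mathcal Z_n\le\mathcal U_n(\lambda),$$

*where $K$ depends only on $\alpha$ and $\kappa$.*

**Proof:** The ratio $\mathcal Z_n/\mathcal U_n$ is the $\pi_\lambda$-mean of $Z/U$. So the upper bound follows from Proposition 6.

For the lower bound, note that the $\pi_\lambda$-mean of

$$\nabla_\lambda\log U=\lambda-y+\sum_i\sqrt{a_i}\,\nabla J_{a_i}(0,\sqrt{a_i}\,\lambda)\tag{10}$$

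equals $\nabla\log\mathcal U_n$. The intensities (9) satisfy Lemma 8, with $A=\tau^{-\beta}$ and $K_0=1+H$. By (5), the summands in (10), divided by $H^2$, are admissible vectors in that lemma; plain jumps receive the zero vector. Hence

$$\mathbb E_{\pi_\lambda}\|\nabla_\lambda\log U\|^2\le K.$$

Given the sizes, each jump is plain with probability at least $\theta=1/(1+H)$. Since

$$\frac{1+\sum_{\rm plain}j}{n+1}\le a_0\le1,$$

we obtain $\mathbb E_{\pi_\lambda}a_0\ge\theta$, and so $\pi_\lambda(a_0\ge\theta/2)\ge\theta/2$.

By Markov's inequality, with probability at least $\theta/4$ we have both $a_0\ge\theta/2$ and $\|\nabla_\lambda\log U\|^2\le4K/\theta$. On this event, Proposition 6 bounds $Z/U$ below by a constant depending only on $\alpha$ and $\kappa$. □

**Theorem 10** *Under the hypotheses of Theorem 2(1), $F(x)$ can be computed to relative error $\epsilon$, with probability at least $3/4$, in $KN^C$ operations. The same is true of marginal and conditional densities.*

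**Proof:** Estimate $m$ by Lemma 5, to obtain $\tilde x$ as in Lemma 4. Estimate $\bar h$ within $\epsilon\beta\tau^\beta$, which determines the prefactor in (3) within a factor $e^{\pm\epsilon}$. Then treat each $n\in\mathcal I$ as follows.

**Step 1 (Summing over patterns):** Let $\mu_j$ be the sum of the two intensities in (9). Define

$$q_0=1,\qquad t\,q_t=\sum_{j=1}^tj\mu_j\,q_{t-j}\quad(1\le t\le n).$$

Thus $q_t$ is the coefficient of $\zeta^t$ in $\exp\sum\mu_j\zeta^j$, and $\mathcal U_n(\lambda)=e^{\|\lambda-y\|^2/2}q_n$.

The expected number of shaped jumps of size $j$ under $\pi_\lambda$ is $\mu_j^{\rm shaped}q_{n-j}/q_n$. With (10), this gives $\nabla\log\mathcal U_n$.

To sample $\pi_\lambda$, start from $t=n$. Choose a size $j$ and a type with probability $j\mu_j^{\rm type}q_{t-j}/(tq_t)$, replace $t$ by $t-j$, and repeat until $t=0$.

An error $\delta$ in the values of $J_a$ changes every pattern weight by a factor between $e^{-n\delta}$ and $e^{n\delta}$. By Lemma 5, therefore, we can compute $\log\mathcal U_n$ and its gradient within $\delta$, and sample $\pi_\lambda$ within total variation $\delta$, in $(N/\delta)^C$ operations. The failure probability is at most $\delta$.

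**Step 2 (Finding the tilt):** The Hessian of $\log\mathcal U_n$ is the $\pi_\lambda$-mean of $\nabla^2_\lambda\log U$, plus the covariance matrix of (10). By Lemma 5 and (5), its norm is at most some polynomially bounded $L_1$. Also, $\log\mathcal U_n(y)-\inf\log\mathcal U_n\le n\log H$.

Start at $\lambda=y$. Compute an estimate $g$ of the gradient, with error at most $1/4$. Stop if $\|g\|\le3/4$; otherwise replace $\lambda$ by $\lambda-g/L_1$ and repeat. Each step lowers $\log\mathcal U_n$ by at least

$$\frac{\|g\|^2/2-\|g\|/4}{L_1}\ge\frac3{32L_1}.$$

So after polynomially many steps we reach a point $\lambda$ satisfying the hypothesis of Theorem 9.

**Step 3 (Correcting the bound):** Draw $\omega$ as in Step 1, and apply Proposition 7. This gives a variable in $[0,2]$ whose mean is within $C\delta$ of $\mathcal Z_n/\mathcal U_n(\lambda)$. By Theorem 9, that ratio is at least $1/K$.

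Take $\delta=\epsilon/K$, and average $CK^2\epsilon^{-2}\log N$ independent copies. By Hoeffding's inequality, the relative error is at most $C\epsilon$, except with probability $1/(10|\mathcal I|)$. Multiply the average by $\mathcal U_n(\lambda)$.

Substitute the results in (3). Choose the other failure probabilities to sum to at most $1/10$, and abort if Step 2 exceeds its iteration bound. By Lemma 4, the output has relative error at most $C\epsilon$, with probability at least $3/4$. Running the algorithm with $\epsilon/C$ gives the stated accuracy.

Marginals are covered by the remark after (1). A conditional density is a quotient of two marginal densities. □

## 6 Atomic Spectral Measures

Let $f$ be the density on $\mathbb R$ with characteristic function $e^{-|\xi|^\alpha}$. It is positive and continuous, with tails of order $|t|^{-1-\alpha}$ [20, §14]. Hence

$$C^{-1}(1+|t|)^{-1-\alpha}\le f(t)\le C(1+|t|)^{-1-\alpha}.\tag{11}$$

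If $\mathbf A$ is a $D\times k$ matrix and $\zeta$ has independent coordinates with density $f$, then $\mathbf A\zeta$ is symmetric and stable. Its spectral measure has at most $2k$ atoms.

**Theorem 11** *Fix $\alpha\in(0,2)$ and $B>1$. There is an integer $R$ for which the following problem is NP-hard. Given $\mathbf A\in\{0,1\}^{D\times k}$, with $k\le2D$ and containing the $D\times D$ identity matrix, and given $x\in\{0,R\}^D$, approximate the density of $\mathbf A\zeta$ at $x$ within a factor $B^D$.*

**Proof:** For a 3-regular graph on $n$ vertices, let $\mathsf u$ be the least number of monochromatic edges in a two-colouring of the vertices. There is an absolute constant $c>0$ such that approximating $\mathsf u$ within $cn$ is NP-hard [3].

Introduce a source $\zeta_v$ for each vertex $v$. Every coordinate of $\mathbf A\zeta$ will also have a private source of its own.

- For each vertex $v$, use three coordinates, each equal to $\zeta_v$ plus its private source. Give $x$ the values $0,R,R$ there.
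- For each edge $uv$, use one coordinate, equal to $\zeta_u+\zeta_v$ plus its private source. Give $x$ the value $R$ there.

Then $D=9n/2$ and $k=D+n$, and

$$F(x)=\int_{\mathbb R^n}\prod_vf(t_v)^2f(R-t_v)^2\prod_{uv}f(R-t_u-t_v)\,dt .$$

Put $p=R^{-1-\alpha}$, where $R\ge4$.

**Claim 1:** $C^{-n}p^{2n+\mathsf u}\le F(x)\le C^np^{2n+\mathsf u}$.

**Proof:** Take an optimal colouring, with colours $0$ and $R$. Restrict each $t_v$ to lie within 1 of its colour. Then (11) gives the lower bound.

For the upper bound, give $v$ the colour $0$ or $R$ if $t_v$ is within $R/4$ of that value. Otherwise leave $v$ uncoloured. This divides $\mathbb R^n$ into $3^n$ regions.

By (11), the integral of $f(t)^2f(R-t)^2$ over either coloured interval is at most $Cp^2$. Over the uncoloured set it is at most $Cp^2R^{-1-2\alpha}\le Cp^3$. A monochromatic edge contributes a factor at most $Cp$, and any other edge at most $C$. So a region with $d$ uncoloured vertices and $e$ monochromatic edges contributes at most $C^np^{2n+d+e}$.

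Now colour the uncoloured vertices one at a time. Each has three neighbours, so it can be coloured while creating at most one monochromatic edge. Thus $d+e\ge\mathsf u$. □ [Claim 1]

An approximation within $B^D$ therefore determines $\mathsf u$ within $Cn(1+\log B)/\log R$. This is less than $cn/2$ when the constant $R$ is large enough. □

**Corollary 12 (Press's Model)** *Approximation within a factor $B^D$ is also NP-hard for laws with*

$$\Phi(\xi)=-\sum_{i=1}^k\langle\xi,\Omega_i\xi\rangle^{\alpha/2},$$

*where $k\le2D$ and the $\Omega_i$ are positive definite rational matrices. These laws have positive, real analytic spectral densities.*

**Proof:** In the preceding construction, let $\mathbf a_i$ be the columns of $\mathbf A$, and put $\Omega_i=\mathbf a_i\mathbf a_i^{\mathsf T}+\delta^2I$. This increases $-\Phi(\xi)$ by at most $k\delta^\alpha\|\xi\|^\alpha$. Since $\mathbf A$ contains the identity, Fourier inversion bounds the change in the density by

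$$k\delta^\alpha\int\|\xi\|^\alpha\exp\Big(-\sum_d|\xi_d|^\alpha\Big)\,d\xi\le C^D\delta^\alpha .$$

By Claim 1 of Theorem 11, this is at most $F(x)/2$ for some rational $\delta$ with $O(D)$ digits. Apply Theorem 11 with $2B$ in place of $B$.

Finally, a linear change of variables in the isotropic Lévy measure shows that the $i$th summand has spectral density proportional to $\langle s,\Omega_i^{-1}s\rangle^{-(D+\alpha)/2}$. □

## Conclusion

When the spectral density lies between fixed positive constants, a stable density is well approximated by a mixture of convolutions of perturbed Gaussians (Lemma 4). For each total variance, one tilt makes Young's inequality accurate on average, within a factor independent of the dimension (Theorem 9). Importance sampling then removes this factor in polynomial time (Theorem 10). For atomic spectral measures, even very crude approximation is NP-hard (Theorem 11).

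The algorithm establishes tractability, but its exponents are not optimized, and our bound on $K$ grows faster than any power of $\kappa$. We do not know whether a cost polynomial in $\kappa$ is possible. Also, the points $x$ in Theorem 11 are chosen adversarially. We leave open whether atomic models remain hard at points sampled from the model itself.
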